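\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\nnm}{\mathrel{|}\joinrel\nsim}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{A sharp harmonic bound for Weak Transitivity in networks of lower probability bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how much is lost when the Weak Transitivity rule of Gilio, Pfeifer and Sanfilippo is iterated in a network of arbitrary shape. The premises are lower bounds on conditional events $Y|X$ and $Y|(X\vee Y)$, where $X$ and $Y$ range over finitely many logically independent events. We combine the rule with a product rule for its existential import premise. If at most $n$ premises have a bound smaller than~$1$, the two rules overestimate the greatest coherent value of $1-p(C|A)$ by a factor of at most $1+H_n$, where $H_n$ is the $n$-th harmonic number. This factor is attained for every $n$. Moreover, no calculus whose steps involve a bounded number of the events has a worst-case factor below $(1-o(1))\ln n$, even if it handles arbitrary set-valued assessments.
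\end{abstract}

\section{Motivation and outline}

The probabilities of $C|B$ and $B|A$ leave that of $C|A$ unconstrained. Gilio, Pfeifer and Sanfilippo \cite{gps15,gps16} restore informativeness by adding an \emph{existential import} premise on $A|(A\vee B)$. If the three probabilities are $x$, $y$ and $t>0$, the least coherent value of $p(C|A)$ is
\begin{equation}\label{EQ:GPS}
\max\{0,\;xy-(1-t)(1-x)/t\}.
\end{equation}
Exact rules have since been obtained for other fixed patterns, such as further syllogistic figures \cite{ps24} and Weak Contraposition \cite{cps26}. The conclusion of (\ref{EQ:GPS}) can serve as a premise of its next application, so the rule can be iterated in a knowledge base of any size. How much of what the knowledge base entails does it then recover?

Earlier work on iterated rules concerns their exact completeness. The quantified syllogism \cite{dp88} is propagated through networks, and tested experimentally, in \cite{adp91}. Lukasiewicz \cite{luk99} shows that tight deduction from interval constraints between basic events is NP-hard, and that tight lower bounds can be computed locally on trees with constraints in both directions. He also shows that rules with boundedly many premises are incomplete for conjunctive events under taxonomic knowledge, sometimes by a wide margin \cite{luk98}. We know of no earlier guarantee on the \emph{size} of the error of such rules in networks of arbitrary shape.

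We give such a guarantee when all premises are lower bounds on conditional events of the two kinds occurring in (\ref{EQ:GPS}) (Sect.~\ref{SEC:KB}). Existential import propagates by a product rule, which supplies the third premise of (\ref{EQ:GPS}) along a chain (Sect.~\ref{SEC:CHAIN}). Let $1-\eps$ be the lower bound on $p(C|A)$ obtained in this way, and let $1-\delta$ be the exact one. If at most $n$ premises have a bound smaller than $1$, we prove that
\[
\delta\;\le\;\eps\;\le\;\Big(1+\sum_{i=0}^{n-1}\frac{\eps}{1+i\eps}\Big)\,\delta\;\le\;(1+H_n)\,\delta ,
\]
where $H_n=1+\frac12+\dots+\frac1n$. The middle inequality is attained for every $n\ge 1$ and every $\eps\in\,]0,1]$ (Sect.~\ref{SEC:MAIN}). We then show that adding all valid rules on a bounded number of events does not improve the leading term $\ln n$ of the worst-case factor (Sect.~\ref{SEC:WIDTH}). For the corresponding defaults and negated defaults, chaining finds every p-entailed default between basic events (Sect.~\ref{SEC:DEF}).

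\section{Affirmative knowledge bases}\label{SEC:KB}

Let $\B$ be a finite set of logically independent events, called \emph{basic}. We write $XY$ for $X\wedge Y$ and $a^+$ for $\max\{a,0\}$. A \emph{full conditional probability} $p$ on a finite algebra assigns to each $F\ne\bot$ a probability $p(\cdot|F)$ with $p(F|F)=1$, in such a way that
\[
p(XY|F)=p(Y|X)\,p(X|F)\qquad\text{whenever }\bot\ne X\subseteq F.
\]
We use two standard facts (see \cite{cs02}). First, a precise assessment on conditional events of the algebra is coherent if and only if it is the restriction of a full conditional probability. Second, let $(\mu_1,\dots,\mu_l)$ be finite non-negative measures, the last being positive on all constituents. Put $p(E|F)=\mu_i(EF)/\mu_i(F)$, where $i$ is the first index with $\mu_i(F)>0$. Then $p$ is a full conditional probability, which we say is \emph{generated} by the sequence.

\begin{definition}\label{DEF:KB}
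An \emph{affirmative knowledge base} $\K$ is a finite sequence of premises $p(Y|X)\ge x$, where $0<x\le1$, the event $Y$ is basic, and $X$ is either $B$ or $B\vee Y$ for a basic event $B\neq Y$. A premise is \emph{uncertain} if $x<1$. A \emph{model} of $\K$ is a full conditional probability on the algebra generated by $\B$ which satisfies all the premises.
\end{definition}

In the terminology of \cite{gps15}, $\K$ is the imprecise assessment given by the product of the intervals $[x,1]$. It is always g-coherent, that is, it has a model: give probability $1$ to the conjunction of all basic events.

Throughout, $A$ and $C$ are distinct basic events. The coherent extensions of $\K$ to $C|A$ are the values $p(C|A)$ in the models of $\K$. The model just mentioned gives the value $1$, so only the lower bound is of interest. Following Adams \cite{adams75}, we call $1-p(C|A)$ the uncertainty of $C|A$.

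\begin{definition}
The \emph{exact uncertainty} of $C|A$ is
\[
\delta=\sup\{1-p(C|A): p\text{ is a model of }\K\}.
\]
\end{definition}

\begin{definition}
The \emph{network} of $\K$ has as nodes the basic events and the disjunctions occurring in $\K$. Each premise $p(Y|X)\ge x$ gives an arc $X\to Y$ of weight $x$. Each disjunctive node also receives an arc of weight $1$ from each of its two disjuncts.
\end{definition}

Thus every model satisfies $p(Y|X)\ge x$ for every arc $X\to Y$ of weight $x$. Auxiliary nodes for disjunctions already appear in \cite{adp91}.

\begin{remark}\label{REM:SEG}
Our models use two copies of the classical coupling of events by nested intervals. Suppose that each of finitely many logically independent events $X$ is given numbers $u_X\in[0,\bar u]$ and $v_X\in[0,\bar v]$. Take two disjoint intervals of lengths $\bar u$ and $\bar v$, and let $X$ be true on their initial segments of lengths $u_X$ and $v_X$. Length induces a measure $\mu$ on the constituents, which we call the \emph{segment measure}. With $s_X=u_X+v_X=\mu(X)$, we have
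\begin{align}
\mu(X\neg Y)&=(u_X-u_Y)^++(v_X-v_Y)^+,\label{EQ:DIFF}\\
\mu(XY)&=\min\{s_X-(u_X-u_Y)^+,\;s_Y-(u_Y-u_X)^+\}.\label{EQ:MEET}
\end{align}
\end{remark}

\section{Existential import and chaining}\label{SEC:CHAIN}

In the next two lemmas $A,X,Y$ are arbitrary possible events.

\begin{lemma}\label{LEM:BASIC}
If $\mu$ is a finite measure and $\mu(XY)\ge x\mu(X)$, with $0<x\le1$, then
\begin{equation}\label{EQ:BASIC}
x\,\mu(A\vee X)+\mu(AX\neg Y)\le\mu(A\vee Y).
\end{equation}
\end{lemma}
\begin{proof}
We have $\mu(A\vee X)\le\mu(A\vee Y)+\mu(\neg AX\neg Y)$. Add $\mu(AX\neg Y)$ to both sides and use $\mu(X\neg Y)\le(1-x)\mu(X)\le(1-x)\mu(A\vee X)$.\qed
\end{proof}

\begin{lemma}\label{LEM:RULES}
Let $p$ be a full conditional probability with $p(Y|X)\ge x>0$, and let $t>0$.
\begin{itemize}
\item[]\textup{(EI)} If $p(A|A\vee Y)\ge t$, then $p(A|A\vee X)\ge xt$.
\item[]\textup{(WT)} If $p(X|A)\ge y$ and $p(A|A\vee X)\ge t$, then
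\[
1-p(Y|A)\le\min\{1,\;x(1-y)+(1-x)/t\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(EI) Let $\mu=p(\cdot|A\vee X\vee Y)$. By (\ref{EQ:BASIC}), $\mu(A\vee Y)\ge x\mu(A\vee X)$. Since $\mu(A\vee X)+\mu(A\vee Y)\ge1$, it follows that $\mu(A\vee Y)>0$. Hence $\mu(A)\ge t\mu(A\vee Y)>0$ and $\mu(A)\ge xt\,\mu(A\vee X)$. Now divide by $\mu(A\vee X)>0$.

(WT) Let $\mu=p(\cdot|A\vee X)/p(A|A\vee X)$, so that $\mu(A)=1$ and $\mu(A\vee X)\le1/t$. Then
\[
\mu(A\neg Y)\le\mu(A\neg X)+(1-x)\mu(X)=x\mu(A\neg X)+(1-x)\mu(A\vee X),
\]
which is at most $x(1-y)+(1-x)/t$.\qed
\end{proof}

Rule (WT) is the bound (\ref{EQ:GPS}) of \cite[Theorem 3]{gps15}, written for uncertainties. We included its proof because we also apply it to logically related events. Rule (EI) extends the inequality $p(A|B)\le p(A|A\vee B)$ used in \cite{gps15}. It is a numerical relative of the transitive ordering of antecedents by means of disjunctions in \cite{klm90}.

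We now iterate the two rules. For a node $X$, let $t_X$ be the greatest product of the weights on a path from $X$ to $A$. Here $t_A=1$, and $t_X=0$ if there is no such path. Let
\[
R=\{X:t_X>0\}.
\]
By (EI), every model satisfies $p(A|A\vee X)\ge t_X$.

Consider a path starting at $A$ all of whose arcs have their tail in $R$. Its \emph{value} is obtained from $0$ by applying, for each of its arcs $X\to Y$ in turn, the map
\[
\xi\longmapsto\min\{1,\;x\xi+(1-x)/t_X\},
\]
where $x$ is the weight of the arc. On $[0,1]$ these maps are non-decreasing and never smaller than their argument. Removing a cycle therefore does not increase the value.

\begin{definition}
For a node $X$, let $\eps_X$ be the least value of such a path from $A$ to $X$, and let $\eps_X=1$ if there is none. The \emph{chained uncertainty} of $C|A$ is $\eps=\eps_C$.
\end{definition}

Two runs of Dijkstra's algorithm compute all the $t_X$ and $\eps_X$. By (WT), $\delta\le\eps$. By definition, $\eps_A=0$, and each arc $X\to Y$ of weight $x$ with $X\in R$ satisfies
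\begin{equation}\label{EQ:BELL}
\eps_Y\le x\,\eps_X+(1-x)/t_X .
\end{equation}

\begin{example}
For the premises $p(B|A)=p(C|B)=p(A|C)=1$ we get $t_B=1$ and $\eps=0$, an instance of the Loop rule of \cite{klm90}. The lower bound of the quantified syllogism \cite{adp91,dp88} gives nothing here, since it needs positive lower bounds in both directions between two of the events. So that rule alone admits no guarantee of the form $\eps\le G\delta$.
\end{example}

The following lemma lets us treat all the nodes of $R$ with a single measure.

\begin{lemma}\label{LEM:REF}
For each model $p$ of $\K$ there is a finite measure $\mu$ such that $\mu(A)=1$, $\mu(A\neg C)=1-p(C|A)$, and $\mu(XY)\ge x\mu(X)$ for every arc $X\to Y$ of weight $x$ with $X\in R$.
\end{lemma}
\begin{proof}
Let $F$ be the disjunction of the nodes in $R$. Some $X\in R$ has $p(X|F)>0$, so $p(A|F)\ge t_X\,p(A\vee X|F)>0$. Take $\mu=p(\cdot|F)/p(A|F)$.\qed
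\end{proof}

\section{Weak Transitivity: The harmonic bound}\label{SEC:MAIN}

In this section we construct a model in which the uncertainty of $C|A$ is a prescribed fraction of $\eps$. Let $r$ be an integer such that every simple path ending at $A$ has at most $r$ arcs of weight smaller than $1$. Let $\tau=\min_{X\in R}t_X$, and put
\[
G_r(\eps)=1+\sum_{i=0}^{r-1}\frac{\eps}{1+i\eps},\qquad
G=\min\{G_r(\eps),\;3+\ln(1/\tau)\},\qquad \eta=1/G .
\]
The model comes from a segment measure. The part of a node $X$ inside $A$ is determined by $\eps_X$. The part outside $A$ is taken as large as the paths from $X$ to $A$ allow.

\paragraph{Construction of a model with $p(C|A)=1-\eta\eps$.}~\\
\emph{Step 0.} Put $e_X=\min\{\eps_X,\eps\}$. To an arc $X\to Y$ of weight $x$ with $X\in R$ we assign the \emph{charge} $a=\max\{e_X,e_Y\}-xe_X$. Then
\begin{equation}\label{EQ:CHARGE}
0\le a\le\min\{\eps,\;(1-x)/t_X\}.
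\end{equation}
Indeed, $0\le a\le\eps$ is clear. If $e_Y\le e_X$, then $a=(1-x)e_X\le(1-x)/t_X$. If $e_Y>e_X$, then $e_X<\eps$, so $e_X=\eps_X$ and $a\le\eps_Y-x\eps_X$. Now (\ref{EQ:BELL}) applies.

\smallskip\noindent
\emph{Step 1.} Consider a simple path $X_l\to\dots\to X_1\to X_0=A$. Let $x_i$ and $a_i$ be the weight and the charge of its arc $X_i\to X_{i-1}$. Put $\pi_0=1$ and $\pi_i=x_1\cdots x_i$. We show that
\begin{equation}\label{EQ:Q}
Q:=\sum_{i=1}^{l}\pi_{i-1}a_i\le G-1 .
\end{equation}
Since $t_{X_i}\ge\pi_i$, (\ref{EQ:CHARGE}) gives
\begin{equation}\label{EQ:AI}
a_i\le(1-x_i)/\pi_i=1/\pi_i-1/\pi_{i-1}.
\end{equation}
Hence $1/\pi_{i-1}\ge1+a_1+\dots+a_{i-1}$, and
\[
Q\le\sum_{i=1}^l\frac{a_i}{1+a_1+\dots+a_{i-1}} .
\]
By (\ref{EQ:CHARGE}), at most $r$ of the $a_i$ are non-zero, and all lie in $[0,\eps]$. The right-hand side is convex in each $a_i$ separately. We may therefore move the non-zero $a_i$, one at a time, to $0$ or to $\eps$ without decreasing it. This gives $Q\le G_r(\eps)-1$.

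For the other bound, let $h$ be the greatest index with $\pi_h\ge\tau$. For $1\le i\le h$, by (\ref{EQ:AI}) and $a_i\le1$,
\[
\pi_{i-1}a_i=\pi_ia_i+(\pi_{i-1}-\pi_i)a_i\le\ln(1/x_i)+\pi_{i-1}-\pi_i .
\]
These terms add up to at most $\ln(1/\tau)+1-\pi_h$. The term $i=h+1$, if present, is at most $\pi_h$. Each later term is at most $(\pi_{i-1}-\pi_i)/\tau$ by (\ref{EQ:CHARGE}), so the later terms add up to at most $\pi_{h+1}/\tau<1$. Thus $Q\le2+\ln(1/\tau)$, and (\ref{EQ:Q}) follows.

\smallskip\noindent
\emph{Step 2.} Along the same path define $g_0=1$ and $g_i=(g_{i-1}-\eta a_i)/x_i$. By (\ref{EQ:Q}),
\[
\pi_ig_i=1-\eta\sum_{j\le i}\pi_{j-1}a_j\ge1-\eta(G-1)=\eta .
\]
So $g_i\ge\eta/t_{X_i}$, and then (\ref{EQ:CHARGE}) gives
\begin{equation}\label{EQ:MONO}
g_i-g_{i-1}=(1-x_i)g_i-\eta a_i\ge0 .
\end{equation}
For $X\in R$, let $g_X$ be the least final value $g_l$ over all simple paths from $X$ to $A$. Then $g_A=1$ and $g_X\ge\max\{1,\eta/t_X\}$. For $Y\notin R$, put $g_Y=\max_{X\in R}g_X$. We claim that every arc $X\to Y$ with $X\in R$, of weight $x$ and charge $a$, satisfies
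\begin{equation}\label{EQ:ARC}
\eta a+(g_X-g_Y)^+\le(1-x)g_X .
\end{equation}
We distinguish two cases.

\emph{Case (i): $g_X\le g_Y$.} Then (\ref{EQ:ARC}) follows from (\ref{EQ:CHARGE}) and $g_X\ge\eta/t_X$.

\emph{Case (ii): $g_X>g_Y$.} Then $Y\in R$. A simple path attaining $g_Y$ avoids $X$, since otherwise (\ref{EQ:MONO}) would give $g_X\le g_Y$. Prefixing the arc $X\to Y$ thus gives a simple path from $X$ to $A$. Hence $xg_X\le g_Y-\eta a$, which is (\ref{EQ:ARC}).

\smallskip\noindent
\emph{Step 3.} For the moment, replace each disjunctive node by a new symbol, and regard all nodes as logically independent events. Let $\mu$ be the segment measure with
\[
u_X=1-\eta e_X,\qquad v_X=g_X-1 .
\]
For an arc $X\to Y$ with $X\in R$ we have $(u_X-u_Y)^+=\eta a-\eta(1-x)e_X$. By (\ref{EQ:DIFF}) and (\ref{EQ:ARC}),
\begin{equation}\label{EQ:SAT}
\mu(X\neg Y)\le(1-x)(g_X-\eta e_X)=(1-x)\mu(X).
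\end{equation}
Moreover, $\mu(A)=1$ and $\mu(AC)=1-\eta\eps$.

\smallskip\noindent
\emph{Step 4.} Let $\nu$ be the unit mass on the constituent in which exactly the nodes outside $R$ are true. Let $\nu'$ be the unit mass on the constituent in which all nodes are true, and let $\nu''$ be uniform. Let $p$ be generated by $(\nu,\mu,\nu',\nu'')$.

Consider an arc $X\to Y$ of weight $x$. If $X\notin R$, then $Y\notin R$, and $\nu$ gives $p(Y|X)=1$. If $X\in R$, then $\nu(X)=0$. In that case (\ref{EQ:SAT}) gives $p(Y|X)\ge x$ when $\mu(X)>0$, and $\nu'$ gives $p(Y|X)=1$ when $\mu(X)=0$. So all arcs are satisfied. Since $A\in R$, we have $p(C|A)=1-\eta\eps$.

Finally, consider a premise $p(Y|B\vee Y)\ge x$, and let $Z$ be the symbol that replaced $B\vee Y$. We know that $p(Y|Z)\ge x$ and $p(Z|B)=1$. Two applications of (EI), with $Y$ in the role of $A$, give first $p(Y|Y\vee Z)\ge x$ and then $p(Y|Y\vee B)\ge x$. Hence the restriction of $p$ to the algebra generated by $\B$ is a model of $\K$. We have proved:

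\begin{theorem}\label{THM:MAIN}
Let $\K$ be an affirmative knowledge base in whose network every simple path ending at $A$ has at most $r$ arcs of weight smaller than $1$. Let $\tau$ be the least positive $t_X$. Then the exact uncertainty $\delta$ and the chained uncertainty $\eps$ of $C|A$ satisfy
\[
\frac{\eps}{\min\{G_r(\eps),\;3+\ln(1/\tau)\}}\;\le\;\delta\;\le\;\eps .
\]
\end{theorem}

\begin{corollary}\label{COR:MAIN}
Let $\K$ be an affirmative knowledge base with at most $n$ uncertain premises, or with at most $n$ basic events. Then
\[
\eps\le(1+H_n)\,\delta\qquad\text{and}\qquad 0\le\eps-\delta\le n\eps^2 .
\]
In particular, chaining gives a positive lower bound on $p(C|A)$ whenever $\delta<1/(1+H_n)$.
\end{corollary}
\begin{proof}
On a simple path, the arcs of weight smaller than $1$ come from distinct uncertain premises and have distinct basic events as heads. So we may take $r=n$. Now use $G_n(\eps)\le G_n(1)=1+H_n$ and $G_n(\eps)\le1+n\eps$.\qed
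\end{proof}

The function $G_r$ cannot be lowered at any point of $]0,1]$.

\begin{theorem}\label{THM:SHARP}
For every $r\ge1$ and $\theta\in\,]0,1]$ there is an affirmative knowledge base with exactly $r$ uncertain premises for which $\eps=\theta$ and $\delta=\theta/G_r(\theta)$.
\end{theorem}
\begin{proof}
Take basic events $X_0=A$, $C$, and $X_j,Y_j$ for $1\le j\le r$. Put $w_j=1+j\theta$ and $x_j=w_{j-1}/w_j$. For $1\le j\le r$ the premises are
\[
p(X_j|A)=1,\qquad p(Y_j|X_j)\ge x_j,\qquad p(C|Y_j)=1,\qquad p(X_{j-1}|Y_j)=1 .
\]
The only simple path from $X_j$ to $A$ is $X_j\to Y_j\to X_{j-1}\to\dots\to X_0$. So $t_{X_j}=1/w_j$ and $(1-x_j)/t_{X_j}=\theta$. Every path from $A$ to $C$ uses an arc $X_j\to Y_j$, and the path $A\to X_j\to Y_j\to C$ has value $\theta$. Hence $\eps=\theta$.

Given a model, take $\mu$ from Lemma~\ref{LEM:REF}, and put $d=\mu(A\neg C)$ and $g_j=\mu(A\vee X_j)$. Up to $\mu$-null events, $A\subseteq X_j$, $Y_j\subseteq C$ and $Y_j\subseteq X_{j-1}$. Thus $\mu(AX_j\neg Y_j)\ge d$, and (\ref{EQ:BASIC}) gives $x_jg_j+d\le g_{j-1}$. Dividing by $w_{j-1}$ and summing over $j$, we obtain
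\[
\frac{g_r}{w_r}+d\sum_{i=0}^{r-1}\frac1{w_i}\le1 .
\]
Moreover, $d\le\mu(X_r\neg Y_r)\le(1-x_r)g_r=\theta g_r/w_r$. Together these give $d\,G_r(\theta)\le\theta$. So $\delta\le\theta/G_r(\theta)$, and Theorem~\ref{THM:MAIN} gives equality.\qed
\end{proof}

\begin{example}
For $\theta=1$ the uncertain premises are $p(Y_j|X_j)\ge j/(j+1)$. Chaining yields only $p(C|A)\ge0$, whereas the exact lower bound is $H_r/(1+H_r)$, which tends to $1$. Here $\tau=1/(r+1)$ and $\eps/\delta\ge1+\ln(1/\tau)$. So the second factor in Theorem~\ref{THM:MAIN} is attained up to the additive constant $2$.
\end{example}

\section{Rules on boundedly many events}\label{SEC:WIDTH}

A richer rule may handle the knowledge bases of Theorem~\ref{THM:SHARP} better than chaining does. We show that the logarithmic loss nevertheless remains, with the same leading constant, when all rules on a bounded number of events are available.

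\begin{definition}\label{DEF:WIDTH}
A \emph{statement on} $S\subseteq\B$ is any set of full conditional probabilities on the algebra generated by $S$. A full conditional probability on a larger algebra \emph{satisfies} it if its restriction belongs to it. Each premise is a statement on its two basic events.

A \emph{derivation of width $k$} from $\K$ is a finite sequence of statements with the following property. For each of them, say on $S$, there is a set $U$ with $S\subseteq U\subseteq\B$ and $|U|\le k$ such that the statement is satisfied by every full conditional probability on the algebra generated by $U$ which satisfies all premises and all earlier statements on subsets of $U$.

The derivation \emph{excludes} $z\in[0,1]$ if one of its statements, on a set containing $A$ and $C$, has no member with $p(C|A)=z$.
\end{definition}

A statement is thus an arbitrary set-valued assessment on all the conditional events built from $S$, and a step is an arbitrary valid inference on $k$ basic events. An application of (EI) or (WT) involves only $A$ and one arc, so chaining has width $3$.

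Let $k\ge3$ and $n\ge3$ be integers, put $q=\lceil\ln n\rceil$, and assume that
\begin{equation}\label{EQ:LAMBDA}
\Lambda:=\ln(n/k^5)-7\ln q-11>0 .
\end{equation}
We place many chains leading back to $A$ side by side, and let each of many paths from $A$ to $C$ cross all of them. On each such path the exceptions $A\neg C$ must be lost at some crossing, but an inference on $k$ events cannot tell at which. The method, a family of partial solutions closed under restriction and extension, is that of the pebble game for resolution width and the pigeonhole principle \cite{ad08}.

\paragraph{Construction of the knowledge base.}~\\
Put
\begin{gather*}
D=qk,\qquad L=D+k,\qquad M=4qLD,\qquad N=\big\lfloor\sqrt{n/(4L)}\big\rfloor,\\
\gamma=4D/M,\qquad \beta=1+L\gamma=1+1/q=L/D .
\end{gather*}
We have $L\le2qk$ and $M\le8q^3k^2$. By (\ref{EQ:LAMBDA}), $n\ge4L$, so $N^2\ge n/(16L)$. Hence $N^2/M^2\ge n/(2048\,q^7k^5)$, and
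\begin{equation}\label{EQ:NM}
2\ln(N/M)\ge\Lambda+3 .
\end{equation}
For $M\le b<N$ define the \emph{block} $J_b=\{b^2+D+1,\dots,(b+1)^2\}$, and let $J$ be the union of the blocks. For $j\in J_b$ write $b(j)=b$. Put $j^-=b^2$ if $j$ is the first element of $J_b$, and $j^-=j-1$ otherwise. Thus $j^-$ is the predecessor of $j$ in $J\cup\{M^2\}$.

The basic events are $A,B,C$, and $X_{j,c},Y_{j,c}$ for $j\in J$ and $1\le c\le L$. For every $c$, the symbol $X_{M^2,c}$ denotes $B$. For all $j\in J$ and all $c$, the premises are:
\begin{itemize}
\item[(a)] $p(Y_{j,c}|X_{j,c})\ge(j-1)/j$;
\item[(b)] $p(X_{j^-,c}|Y_{j,c})\ge j^-/(j-1)$;
\item[(c)] $p(A|B)\ge D/(\beta M^2)$;
\item[(d)] $p(X_{j,1}|A)=1$, \ $p(X_{j,c+1}|Y_{j,c})=1$ if $c<L$, \ and $p(C|Y_{j,L})=1$.
\end{itemize}
Their number is $(3L+1)|J|+1\le4LN^2\le n$.

\paragraph{Estimate of the exact uncertainty.}~\\
All nodes other than $C$ belong to $R$. Given a model, take $\mu$ from Lemma~\ref{LEM:REF}. Put $d=\mu(A\neg C)$, $d_{j,c}=\mu(AX_{j,c}\neg Y_{j,c})$ and $g(X)=\mu(A\vee X)$. Applying (\ref{EQ:BASIC}) to (a), (b) and (c), we get
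\[
\frac{g(X_{j,c})}{j}+\frac{d_{j,c}}{j-1}\le\frac{g(Y_{j,c})}{j-1}\le\frac{g(X_{j^-,c})}{j^-},
\qquad \frac{g(B)}{M^2}\le\frac{\beta}{D}.
\]
Summing over $j$ gives $\sum_{j\in J}d_{j,c}/(j-1)\le\beta/D$ for each $c$. By (d), for each $j$ the events $AX_{j,c}\neg Y_{j,c}$, $1\le c\le L$, cover $A\neg C$ up to a $\mu$-null event. So $\sum_cd_{j,c}\ge d$, and therefore
\[
d\sum_{j\in J}\frac1{j-1}\le\frac{L\beta}{D}=\beta^2 .
\]
By (\ref{EQ:NM}),
\[
\sum_{j\in J}\frac1{j-1}\ge\sum_{j=M^2+1}^{N^2}\frac1{j-1}-\sum_{b\ge M}\frac{D}{b^2}
\ge2\ln\frac NM-\frac{2D}{M}\ge\Lambda+2 .
\]
Since $\beta^{-2}\ge1-2/q$ and $\Lambda+2\le q$, we have $(\Lambda+2)/\beta^2\ge\Lambda$. Hence $\delta\le1/\Lambda$.

\paragraph{Construction of the partial models.}~\\
\emph{Step 0.} Fix $z\in[0,1]$. We consider matrices $\chi=(\chi_{b,c})$ of zeros and ones, with rows $M\le b<N$ and columns $1\le c\le L$. The events $X_{j,c}$ and $Y_{j,c}$ \emph{occupy} row $b(j)$ and column $c$, while $A,B,C$ occupy nothing. Let $S$ be a set of at most $k$ basic events. We say that $\chi$ \emph{fits} $S$ if each row occupied by $S$ has exactly $D$ ones and each column occupied by $S$ has at most $k$ ones. Such a matrix also fits every subset of $S$. Put
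\[
\sigma_{j,c}=1+c\gamma-\sum_{h=M}^{b(j)}\frac{D}{h^2}-\sum_{i\in J,\ i\le j}\frac{\chi_{b(i),c}}{i-1}.
\]
The first sum is at most $2D/M$. A block $J_h$ has at most $2h$ elements, so it contributes at most $2/h\le2/M$ to the second sum. If $\chi$ fits $S$ and column $c$ is occupied, then at most $k\le D$ blocks contribute. In that case
\begin{equation}\label{EQ:SIGMA}
1\le1+(c-1)\gamma\le\sigma_{j,c}\le1+c\gamma\le\beta .
\end{equation}

\noindent
\emph{Step 1.} Let $\chi$ fit $S$. We give the events of $S$ the values $u$ and $s$ in Table~\ref{TAB:US}, and put $v=s-u$. Then $0\le u\le D$ and $0\le v\le\beta N^2$. Let $\mu$ be the segment measure with $\bar u=D$ and $\bar v=\beta N^2$. Let $p_{\chi,S}$ be the full conditional probability, on the algebra generated by $S$, which is generated by $\mu$ followed by the uniform measure.

\begin{table}[ht]
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c}\hline
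Event & $u$ & $s$\\ \hline
$A$ & $D$ & $D$\\
$B$ & $D$ & $\beta M^2$\\
$C$ & $zD$ & $zD+\beta N^2$\\
$X_{j,c}$ & $D-\sum_{c'<c}\chi_{b(j),c'}$ & $j\,\sigma_{j,c}$\\
$Y_{j,c}$ & $D-\sum_{c'\le c}\chi_{b(j),c'}$ & $(j-1)\,\sigma_{j,c}$\\ \hline
\end{tabular}
\caption{Mass inside $A$ and total mass in the partial models.}\label{TAB:US}
\end{table}

For $S'\subseteq S$, the restriction of $p_{\chi,S}$ is $p_{\chi,S'}$. Moreover, $p_{\chi,S}$ depends only on the rows and columns of $\chi$ occupied by $S$. If $A,C\in S$, then $p_{\chi,S}(C|A)=z$.

\smallskip\noindent
\emph{Step 2.} We check that $p_{\chi,S}$ satisfies every premise whose two events lie in $S$. All events of $S$ have positive mass, so only $\mu$ matters. We use (\ref{EQ:MEET}) and (\ref{EQ:SIGMA}), and write $\sigma=\sigma_{j,c}$ and $b=b(j)$.

For (a), $\mu(X_{j,c}Y_{j,c})=\min\{j\sigma-\chi_{b,c},\,(j-1)\sigma\}=(j-1)\sigma$, as required.

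For (b), we need $\mu(Y_{j,c}X_{j^-,c})\ge j^-\sigma$. Suppose first that $j$ is not the first element of its block. Then the $u$-value of $X_{j-1,c}$ exceeds that of $Y_{j,c}$ by $\chi_{b,c}$. Since $(j-1)\sigma_{j-1,c}-\chi_{b,c}=(j-1)\sigma$, both terms in (\ref{EQ:MEET}) equal $(j-1)\sigma$. Suppose now that $j=b^2+D+1$. The two $u$-values differ by at most $D$, so it suffices that both masses be at least $b^2\sigma+D$. This holds for $Y_{j,c}$, whose mass is $(b^2+D)\sigma$. It holds for $X_{b^2,c}$ because $\sigma\le\sigma_{b^2,c}-D/b^2$ when $b>M$, and $\sigma\le\beta-D/M^2$ when $b=M$.

For (c), $\mu(AB)=D$ and $\mu(B)=\beta M^2$.

For (d), the segments of the conditioning event lie within those of the consequent. Indeed, $X_{j,1}$ has $u=D$, and $A$ has $v=0$. The events $Y_{j,c}$ and $X_{j,c+1}$ have the same $u$, and $(j-1)\sigma_{j,c}\le j(1+c\gamma)\le j\sigma_{j,c+1}$. Finally, $Y_{j,L}$ has $u=0$ because row $b$ has $D$ ones, and $C$ has $v=\bar v$.

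\smallskip\noindent
\emph{Step 3.} Let $\chi$ fit $S$, and let $S\subseteq U$ with $|U|\le k$. We construct a matrix $\chi'$ which fits $U$ and satisfies $p_{\chi',S}=p_{\chi,S}$.

Keep the entries lying in a row or a column occupied by $S$, and set all others to $0$. A row occupied by $U$ but not by $S$ now has at most $k\le D$ ones. It also has at least $L-k=D$ positions outside the columns occupied by $S$. Put ones in enough of these positions to reach exactly $D$. The rows and columns occupied by $S$ are unchanged. Any other column has ones only in rows occupied by $U$, and hence has at most $k$ ones. So the resulting matrix $\chi'$ is as required.

Taking $S=\emptyset$ shows that every set of at most $k$ basic events is fitted by some matrix.

\smallskip\noindent
\emph{Step 4.} Consider a derivation of width $k$. We show by induction that each of its statements, say on $S$, contains $p_{\chi,S}$ for every $\chi$ fitting $S$. Take $U$ as in Definition~\ref{DEF:WIDTH} and $\chi'$ as in Step 3. By Step 2, $p_{\chi',U}$ satisfies the premises on subsets of $U$. By Step 1 and the induction hypothesis, it satisfies the earlier statements on subsets of $U$. So its restriction $p_{\chi',S}=p_{\chi,S}$ belongs to the present statement.

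Thus the derivation does not exclude $z$. We have proved:

\begin{theorem}\label{THM:WIDTH}
Let $k,n\ge3$ be integers such that $\Lambda=\ln(n/k^5)-7\ln\lceil\ln n\rceil-11$ is positive. There is an affirmative knowledge base with at most $n$ premises and no disjunctions such that:
\begin{itemize}
\item[(i)] every model satisfies $p(C|A)\ge1-1/\Lambda$;
\item[(ii)] no derivation of width $k$ excludes any value $z\in[0,1]$ of $p(C|A)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{COR:OPT}
Let $k\ge3$ be fixed or, more generally, let $3\le k\le n^{o(1)}$. Let $\eps^{(k)}$ be the infimum of the upper bounds on $1-p(C|A)$ derivable in width $k$. The supremum of $\eps^{(k)}/\delta$, over the affirmative knowledge bases with at most $n$ uncertain premises and $\delta>0$, is $(1+o(1))\ln n$.
\end{corollary}
\begin{proof}
Chaining has width $3$, so $\eps^{(k)}\le\eps\le(1+H_n)\delta$ by Corollary~\ref{COR:MAIN}. The knowledge base of Theorem~\ref{THM:WIDTH} has $\eps^{(k)}=1$, and hence $\delta>0$. Its ratio is at least $\Lambda=(1-o(1))\ln n$.\qed
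\end{proof}

\section{Chaining with (negated) defaults}\label{SEC:DEF}

As in \cite{gps15}, the default $X\nm Y$ means $p(Y|X)=1$, and the negated default $X\nnm\neg Y$ means $p(Y|X)>0$. A sequence of such sentences \emph{p-entails} $A\nm C$ if $p(C|A)=1$ for every full conditional probability satisfying them.

Let $\K$ be a finite sequence of sentences of these two types, with $X$ and $Y$ as in Definition~\ref{DEF:KB}. We form its network by giving weight $1$ to the defaults and weight $1/2$ to the negated defaults. Theorems 4 and 6 of \cite{gps15} give two such sequences which p-entail $A\nm C$. The next result describes all of them.

\begin{theorem}
Such a sequence $\K$ p-entails $A\nm C$ if and only if its network contains a path $A=X_0\to\dots\to X_l=C$ with all weights equal to $1$, together with a path, possibly of length zero, from $X_{l-1}$ to $A$.
\end{theorem}
\begin{proof}
($\Rightarrow$) Every model of the affirmative knowledge base with weights $1$ and $1/2$ satisfies $\K$. So this knowledge base has $\delta=0$, and $\eps=0$ by Theorem~\ref{THM:MAIN}. A path of value $0$ has all its weights equal to $1$ and all its tails in $R$.

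($\Leftarrow$) Let $p$ satisfy $\K$. Replace each weight $1/2$ by the corresponding positive value of $p$. Then $p$ is a model of the resulting affirmative knowledge base. The nodes $X_0,\dots,X_{l-1}$ lie in $R$, so the given path has value $0$. Hence $p(C|A)=1$.\qed
\end{proof}

\section{Concluding remarks}

The premise on $A|(A\vee B)$ was introduced in \cite{gps15} to repair a single inference. Since it propagates multiplicatively, it also makes Weak Transitivity a method for whole affirmative knowledge bases. The worst-case loss of this method is exactly the factor $G_r(\eps)$, and to leading order no calculus of bounded width has a smaller worst-case factor.

Our guarantee does not cover upper bounds, precise premises with values below $1$, or logical relations among the basic events. Theorem~\ref{THM:WIDTH} does not cover calculi which form conjunctions or disjunctions of unboundedly many events. We leave open the exact dependence of the worst-case factor on $k$ when $k$ grows like a power of $n$.

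\end{document}
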